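# The Value of Strategic Awareness in Learning Nash Equilibria

Claude

*Autonomous unpublished manuscript*

Call a player unaware if she disregards everyone whose actions do not enter her own payoff. For any fixed numbers of players and strategies, we construct a process by which unaware players, knowing only their own payoffs, bring the frequencies of play to the set of Nash equilibria in every game with payoffs in a fixed range. They always best respond to expectations that approach those frequencies, and the error is uniformly bounded by a power of $1/\log\log t$. With five or more two-strategy players, no unaware process of any kind guarantees a better uniform bound, apart from the exponent. Aware players can guarantee a power of $1/t$. Two seven-player theorems show when convergence itself fails: with positive probability in some game, if unaware players' expectations stay within $\gamma_t$ of the frequencies and $\sum\gamma_t/t<\infty$; and on an open set of games, if expectations depend on the history alone and approach the frequencies uniformly. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

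## 1. INTRODUCTION

Following Shapley (1964), Jordan (1993) showed that players who forecast one another as statisticians can be drawn into a cycle around a unique mixed equilibrium. He drew two lessons. One was that expectations which track empirical frequencies must be tailored to the equilibrium if they are to reach it. The other, offered as a conjecture, was that a process which converges in all games needs players who are aware of their strategic interactions. His theorem does not settle either point. It concerns expectations that depend only on the current frequency and the date, and play that is started late at an unfavorable state. A process with memory, run from the first period, might never come to such a state.

Later impossibility theorems also restrict the state of the process. This is so for the uncoupled dynamics of Hart and Mas-Colell (2003), the dynamical systems of Milionis *et al.* (2022), and the higher-order gradient play of Toonsi and Shamma (2023). With memory, random search or calibration leads to approximate equilibria, or to exact equilibria of generic games (Foster and Young, 2003; Hart and Mas-Colell, 2006; Germano and Lugosi, 2007; Babichenko, 2012; Foster and Hart, 2018). Bayesian learning about payoffs from a suitable common prior works in all games (Jordan, 1991). None of these processes ties behavior uniformly to cumulative frequencies. The frequency-based constructions of Fudenberg and Kreps (1993, Section 6) and of Cheng *et al.* (2026) are designed for one given game. The lower bounds of Hart and Mansour (2010) allow unlimited memory, but they concern growth in the number of players.

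This paper gives awareness a definition and measures its value. An unaware player may use her own payoff function and unlimited memory. She attends, however, only to herself and to the players who affect her payoff, so she does not see what her actions do to anyone else. Fictitious play and naive Bayesian learning are unaware. So are best responses to any forecasts made separately from each opponent's record, and so is every rule based on a player's own realized payoffs.

Section 2 shows that unaware learning is necessarily very slow. With five two-strategy players, no unaware process keeps the frequencies of play in $C(\log\log t)^{-1-\eta}$-equilibrium in all games, for any $C,\eta>0$. A player may discover very late that she must change her strategy. The players whom she influences can stay near equilibrium only if she reverses course at certain points along the way. Since she does not know those points, she must reverse course everywhere.

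Section 3 shows that this is essentially the whole cost. For games of any fixed size there is an unaware process, consisting of exact best responses to nearly empirical expectations, whose error in every game is at most a power of $1/\log\log t$. The joint frequencies become independent at the same rate. Aware players can achieve a power of $1/t$. In the time needed to guarantee a given accuracy, awareness is therefore worth two exponentials.

Section 4 drops the demand for a uniform rate of convergence. If unaware players' expectations approach the frequencies at any polynomial rate, or even at the rate $(\log t)^{-2}$, then in some seven-player game play fails with positive probability to converge at all. If expectations may not depend on the player's own payoffs, no uniform rate of approach is slow enough, and awareness does not help. In this form Jordan's first lesson is correct. Section 5 concludes, and the Appendix proves a lemma about cycling.

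## 2. SLOW CONVERGENCE OF UNAWARE LEARNING

**2.1. Definitions.** A *format* consists of $n$ players and finite strategy sets $S^i$. Let $S=\prod_iS^i$ and $X=\prod_i\Delta(S^i)$. All norms are supremum norms. A *game* is a list of payoff functions $\pi^i:S\to[-2,2]$, extended multilinearly to $X$. Its *Nash gap* is

$$g(p)=\max_i\max_{s\in S^i}\,[\pi^i(s,p^{-i})-\pi^i(p)].$$

For a $t$-period history $h_t$, let $\hat p_t\in X$ denote the marginal frequencies of play and $\hat\mu_t\in\Delta(S)$ the joint frequency. Play *approaches equilibrium* if $g(\hat p_t)\to0$. Equivalently, the distance from $\hat p_t$ to the set of Nash equilibria tends to zero.

A *learning process* for a given format assigns to each player $i$, payoff function $\pi^i$, and history a probability distribution on $S^i$. Given the history, the players draw independently. No continuity, stationarity, or bound on memory is assumed.

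Player $i$ *watches* player $j\ne i$ if $\pi^i$ is not constant in $s^j$. The process is *unaware* if each player's distribution depends on the history only through her own past plays and those of the players she watches.

In the examples, a player with two strategies, 0 and 1, receives zero from strategy 0. Her payoff from strategy 1 is called her *advantage*, and $p^i$ denotes her probability of playing 1.

**2.2. A late decision.** For distinct $\alpha,\beta\in(0,1)$, give players 1, 2, and 3 the respective advantages

$$p^2-\tfrac12,\qquad \alpha-p^1,\qquad p^1-\beta. \tag{2.1}$$

In every equilibrium $p^1=\alpha$ and $p^2=\frac12$. Player 3 plays 1 if $\alpha>\beta$ and 0 if $\alpha<\beta$. Let $r_t$ be the frequency of her other, nonequilibrium, strategy. These three players watch nobody outside their group. Under an unaware process, the law of $(r_t)$ therefore does not depend on the payoffs of any further players.

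**2.3. LEMMA.** *For every unaware process and every $T$, there are $\alpha\neq\beta$ such that $r_T\ge\frac12$ with probability at least $\frac13$.*

*Proof.* Player 2's rule for the first $T$ periods is a point of a finite-dimensional cube, determined by $\alpha$. Player 3's rule is another such point, determined by $\beta$. Choose a sequence of distinct parameter values along which both points converge. For two members $\theta<\theta'$ far out in the sequence, the laws of the first $T$ plays of players 1–3 under $(\alpha,\beta)=(\theta,\theta')$ and $(\theta',\theta)$ differ by at most $\frac13$ in total variation.

Player 3 has opposite equilibrium strategies in these two games, and one of her strategies always has frequency at least $\frac12$. Hence the two probabilities of $r_T\ge\frac12$ sum to at least $\frac23$. ∎

**2.4. THEOREM.** *Let there be $n\geq5$ players with two strategies each. Let $(\gamma_t)$ be positive and nonincreasing, and suppose that $\sum_k\gamma_{t_k}<\infty$, where $t_k=2^{2^k}$. Then no unaware process satisfies*

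$$g(\hat p_t)\le\gamma_t\quad\text{for all }t$$

*with probability one in every game. In particular, the bound $C(\log\log(t+2))^{-1-\eta}$ is unattainable for all $C,\eta>0$.*

*Proof.* Suppose that such a process exists, and write $\delta_k=\gamma_{t_k}$. This sequence is summable and nonincreasing, so $k\delta_k\to0$. Choose $k_0\geq3$ so that

$$16\sum_{k\ge k_0}\delta_k\le\tfrac1{10},\qquad 16(k+3)\delta_k\le\tfrac18\quad\text{for all }k\ge k_0. \tag{2.2}$$

Let $T=t_{k_0}$, and take $\alpha,\beta$ from Lemma 2.3. A *swing* is an interval of dates $[s,s']$ with $s\ge T$, and its *size* is $|r_s-r_{s'}|$. We claim that with probability one:

(∗) Every swing $[s,s']$ of size $\ell>16\gamma_s$ contains swings $[s,u]$ and $[v,s']$, with $u<v$, each of size at least $\ell-16\gamma_s$.

Write $\gamma=\gamma_s$, and let $p$ be whichever of $r$ and $1-r$ rises over the swing. Choose rational numbers

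$$a\in(p_s+6\gamma,\;p_s+7\gamma),\qquad b\in(p_{s'}-7\gamma,\;p_{s'}-6\gamma).$$

Then $0<a<b<1$. Let $x$ and $y$ denote the probabilities, or frequencies, of strategy 1 for players 4 and 5. Give these players the respective advantages

$$A=p-b+(b-a)y,\qquad x-\tfrac12,$$

and give any remaining players zero payoffs.

At date $s$ we have $A<-6\gamma$, so the bound on the gap gives $x_s<\frac16$. Similarly $x_{s'}>\frac56$. Let $u$ and $v$ be the first dates after $s$ at which $x\ge\frac15$ and $x\ge\frac34$, respectively. Frequencies move by less than $\frac1{20}$ per period, so $x_u\le\frac14$, $x_v\le\frac45$, and $s<u<v<s'$.

At date $u$, the bound on the gap gives $y\le4\gamma$ and $A\ge-5\gamma$, whence $p_u\ge b-9\gamma$. At date $v$, it gives $1-y\le4\gamma$ and $A\le5\gamma$, whence $p_v\le a+9\gamma$. The two swings thus have the required sizes.

The existence of such $u$ and $v$ is a property of the sequence $(r_t)$ alone. Only countably many games have been used, and $(r_t)$ has the same law in all of them. This proves (∗).

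Next, a swing of size at least $\frac14$ that starts at $s\ge t_k$, where $k\ge k_0$, cannot end before $t_{k+1}$. Indeed, $k+3$ rounds of (∗) produce $2^{k+3}$ disjoint swings of size at least $\frac18$. Since $|r_s-r_{s'}|\le1-s/s'$, each of these multiplies the date by at least $\frac87$. The original swing therefore ends no earlier than

$$t_k(8/7)^{8\cdot2^k}\ge t_k\,2^{2^k}=t_{k+1}.$$

Finally, $r_t\to0$ almost surely. So with probability at least $\frac13$ there is a swing $[T,s']$ of size at least $\frac25$. Split it by (∗). The first piece has size at least $\frac14$, so the second starts after $t_{k_0+1}$. Split the second piece, and continue. By (2.2), all the sizes remain at least $\frac3{10}$. Hence $s'\ge t_k$ for every $k$, which is impossible. ∎

**2.5. Remarks.** The theorem assumes nothing about expectations or optimizing behavior. Property (∗) is a version of the crookedness used by Bing (1948) to construct the pseudo-arc. Here it arises because the equilibria of players 4 and 5 form an S-shaped curve over $p$, and player 3 does not know where the bends are.

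## 3. CONVERGENCE IN ALL GAMES

**3.1. Definition.** A *tolerance* is a positive nonincreasing sequence $\gamma_t\to0$. A process is *$\gamma$-empirical* if, after every history $h_t$ with $t\ge1$, every strategy used with positive probability is a best response to some $e\in X$ with $\|e-\hat p_t\|\le\gamma_t$. The expectation $e$ may depend on the player and on her own payoff function. For $p\in X$, let $\otimes p$ denote the product distribution on $S$.

**3.2. THEOREM.** *For every format there are constants $C,c>0$ and deterministic $\gamma$-empirical processes such that, in every game and at every date,*

$$g(\hat p_t)\le\gamma_t\qquad\text{and}\qquad\|\hat\mu_t-\otimes\hat p_t\|\le\gamma_t,$$

*in each of the following cases:*

(a) *the process is unaware and $\gamma_t=C(\log\log(t+2))^{-c}$;*

(b) *the players may use the entire history and $\gamma_t=Ct^{-c}$.*

The proof occupies 3.3–3.9. The letter $C$ denotes constants that depend only on the format and may change from line to line. Put

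$$\varepsilon_m=8\cdot2^{-2^m},$$

so that $\varepsilon_0=4$ and $\varepsilon_{m+1}\le\varepsilon_m/2$.

**3.3. Scores.** Given $\pi^i$, let $A^i$ be the set of strategies that are best responses to some point of $X$. Define the *score function* $w^i:X\to[-1,0]^{A^i}$ by

$$w^i_s(p)=-\operatorname{dist}\bigl(p,\{e\in X: s\text{ is a best response to }e\}\bigr).$$

It is 1-Lipschitz and depends only on the strategies of the players whom $i$ watches. Its largest coordinate is always zero.

**3.4. LEMMA.** *There are lengths $\ell_m\le C2^m$ with the following property. For each $i$, each nonempty $A\subset S^i$, and all binary words $c_1,\dots,c_m$ of lengths $\ell_1,\dots,\ell_m$, there is a function $w[c_1,\dots,c_m]:X\to\mathbf R^A$, either zero or a score function, such that:*

(i) *$w[\,]=0$ and $\|w[c_1,\dots,c_{m+1}]-w[c_1,\dots,c_m]\|\le\varepsilon_m/2$;*

(ii) *every $\pi^i$ with $A^i=A$ has a code $c_1,c_2,\dots$ satisfying $\|w^i-w[c_1,\dots,c_m]\|\le\varepsilon_m/4$ for all $m\ge0$.*

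*Proof.* Let $0<\eta\le1$. A score function is determined to within $\eta$ by its values on an $\eta/4$-grid, rounded down to multiples of $\eta/4$. These are determined by at most $(2/\eta)^C$ conditions of the form $w^i_s(p)\ge v$. By quantifier elimination, each is a semialgebraic condition of bounded complexity on $\pi^i$.

In a fixed number of variables, $M$ polynomials of bounded degree have a number of sign patterns polynomial in $M$ (Basu *et al.*, 2006, Chapter 7). The score functions with $A^i=A$ thus have an $\eta$-net of size at most $(2/\eta)^C$.

Let words of length $\ell_m$ name the elements of the net for $\eta=\varepsilon_m/4$. Define $w[c_1,\dots,c_{m+1}]$ to be the element named by $c_{m+1}$, if there is one and it satisfies (i). Otherwise let it equal $w[c_1,\dots,c_m]$. The names of nearest net elements form a code satisfying (ii). ∎

**3.5. Systems of agents.** A *system* is a finite set of agents. Agent $a$ has:

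- a *role* $i(a)$, which is one of the players;
- a nonempty strategy set $A_a\subset S^{i(a)}$;
- a Lipschitz function $w_a:X\to\mathbf R^{A_a}$;
- for each player $j$, an *input*, which is either an agent with role $j$ or a constant element of $\Delta(S^j)$.

A *state* is a vector $z=(z_a)$ with $z_a\in\mathbf R^{A_a}$. Let $x_a(z)$ be the Euclidean projection of $z_a$ on $\Delta(A_a)$. Let $y_a(z)\in X$ be the profile of $a$'s inputs, where an input agent $a'$ supplies $x_{a'}(z)$. Define

$$\Phi_a(z)=z_a-x_a(z)-w_a(y_a(z)).$$

An *$\varepsilon$-cell* is a connected component $Z$ of $\{\|\Phi\|<\varepsilon\}$. It is open and bounded, and $\|\Phi\|=\varepsilon$ on its boundary. It is *odd* if the Brouwer degree $\deg(\Phi,Z,0)$ is odd. Only finitely many cells contain zeros of $\Phi$. Since $\Phi$ differs from the identity by a bounded map, their degrees sum to one. So an odd cell exists.

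At a point $z$ of an $\varepsilon$-cell, call $s\in A_a$ *admissible* for $a$ if its coordinate in $w_a(y_a(z))$ is within $2\varepsilon$ of the largest. The coordinates of $z_a-x_a(z)$ are maximal on the support of $x_a(z)$, so all strategies in that support are admissible.

Call $a$ *silent* on $Z$ if it has only one admissible strategy at each point of $Z$. In that case $x_a$ is pure throughout $Z$, and hence constant.

**3.6. LEMMA.** *Let $Z$ be an odd $\varepsilon$-cell. If each $w_a$ is changed by at most $\varepsilon/2$, then for every $0<\varepsilon'\le\varepsilon/2$ the new system has an odd $\varepsilon'$-cell inside $Z$.*

*Proof.* Along the linear homotopy from the old map to the new one, the norm on $\partial Z$ is at least $\varepsilon/2$. So the degree on $Z$ is unchanged, and each new $\varepsilon'$-cell is contained in $Z$ or disjoint from it. The degrees of those contained in $Z$ have an odd sum. ∎

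Now let $D$ be a set of agents that contains every agent having an input in $D$. To *double* $D$ is to replace each $a\in D$ by copies $(a,0)$ and $(a,1)$. An input $a'\in D$ of $a$ becomes the input $(a',b)$ of $(a,b)$, and all else is unchanged. Write the old state as $(u,v)$, with $v$ belonging to $D$. The old and new maps then have the forms

$$\Phi(u,v)=(F(u),G(u,v)),\qquad \Phi'(u,v,v')=(F(u),G(u,v),G(u,v')).$$

**3.7. LEMMA.** *Let $Z$ be an odd $\varepsilon$-cell, and let $Z'$ be the $\varepsilon$-cell of the doubled system that contains $\{(u,v,v):(u,v)\in Z\}$. Then $Z'$ is odd. Moreover, $(u,v)$ and $(u,v')$ lie in $Z$ whenever $(u,v,v')\in Z'$.*

*Proof.* Each of the two projections of $Z'$ is a connected subset of $\{\|\Phi\|<\varepsilon\}$ containing $Z$, and so equals $Z$.

Choose smooth maps $\tilde F(u)$ and $\tilde G(u,v)$ at uniform distance less than $\varepsilon/2$ from $F$ and $G$. By Sard's theorem, after subtracting a constant of norm less than $\varepsilon/2$, we may assume that zero is a regular value of $\Psi=(\tilde F,\tilde G)$. Let $\Psi'$ be the corresponding doubled map.

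At a zero $(u,v,v')$ of $\Psi'$, both $(u,v)$ and $(u,v')$ are regular zeros of $\Psi$. The Jacobian of $\Psi'$ is therefore block triangular with three invertible diagonal blocks. Hence the degrees of $Z$ and $Z'$ have the same parities as the numbers of zeros of $\Psi$ in $Z$ and of $\Psi'$ in $Z'$, respectively.

Exchanging $v$ and $v'$ maps $Z'$ onto itself and pairs off the zeros with $v\ne v'$. The remaining zeros correspond one to one to the zeros of $\Psi$ in $Z$, whose number is odd. ∎

**3.8. Proof of Theorem 3.2(a).** We construct a *plan*, consisting of a sequence of systems, odd cells, and points in those cells. The plan and its timetable are the same for all games. The game determines only which agent each player impersonates. Fix a code for every payoff function, as in Lemma 3.4.

*Opening.* In the first $\max_j|S^j|$ periods, player $i$ plays every strategy in $A^i$ and no other. Call her *mute* if $|A^i|=1$. She now knows her *card*, which lists her name, $A^i$, the players $j$ whom she watches, and their sets $A^j$.

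A player who is not mute can send bits to her watchers with the first two elements of $A^i$. In each of $n$ rounds of fixed length, every such player sends all the cards that she knows. Player $i$ then knows her *diagram*. It consists of her own card and the cards of all players reached from her by successively passing to a watched player who is not mute. Her diagram determines that of each nonmute player whom she watches.

The initial system has one agent for each pair (player, diagram) that occurs in some game. The agent's strategy set is read from the diagram, and $w_a=0$. Its $j$th input is:

- the agent given by $j$ and $j$'s diagram, if $j$ is watched and not mute;
- the only strategy in $A^j$, if $j$ is watched and mute;
- an arbitrary constant otherwise.

Each agent also carries a binary *label*, initially empty. Choose an odd $\varepsilon_0$-cell and a point in it.

*The invariant.* The plan proceeds through levels $m=0,1,\dots$. At level $m$, the current cell $Z$ is an odd $\varepsilon_m$-cell. Each $w_a$ is the function assigned by Lemma 3.4 to the first $m$ words of $a$'s label. In every game, each player $i$ knows an agent $a_i$ with role $i$ such that:

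(I1) If $i$ watches $j$, the $j$th input of $a_i$ is either $a_j$ or a constant equal to $x_{a_j}(z)$ for all $z\in Z$. All other inputs of $a_i$ are constants.

(I2) $A_{a_i}=A^i$, and the label of $a_i$ is an initial segment of $i$'s code.

Both statements hold after the opening. Write $x(z)=(x_{a_i}(z))_i\in X$. By (I1), $w^i(x(z))=w^i(y_{a_i}(z))$. By (I2), an admissible strategy of $a_i$ therefore has true score at least $-2\varepsilon_m-\varepsilon_m/2$ at $x(z)$. Thus

$$\text{each admissible strategy of }a_i\text{ is a best response to a point within }3\varepsilon_m\text{ of }x(z). \tag{3.1}$$

From now on, players use only strategies that are admissible at the current point.

*Resting and traveling.* Let $Q=Q_m=\lceil1/\varepsilon_m\rceil$. A *block* at $z$ lasts $Q^n$ periods, numbered from zero. Player $i$ rounds $x_{a_i}(z)$ to a distribution with denominator $Q$ and no larger support, and writes it as a list of $Q$ strategies. In period $k$ of the block she plays the entry given by the $i$th base-$Q$ digit of $k$. The joint frequency over a block is then within $C\varepsilon_m$ of $\otimes x(z)$.

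To *rest* at $z$ from date $t$ is to play blocks until at least $Qt$ further periods have passed. At the end of a rest, $\|\hat\mu-\otimes x(z)\|\le C\varepsilon_m$.

Let $d$ be the dimension of the state, and cover $[0,1]^d$ by $Q^d$ closed cubes of side $1/Q$. The cubes that meet the connected set $\{(x_a(z))_a:z\in Z\}$ have a connected intersection graph. So any two points of $Z$ are joined by a sequence of at most $Q^d+2$ points of $Z$ along which each $x_a$ moves by at most $2\varepsilon_m$ per step. To *travel* is to rest at each point of such a sequence in turn, including the last.

*Processing a bit.* The next bit of player $j$'s code is processed in three steps.

First, wherever a silent agent is an input, replace it by its constant strategy. This leaves $\Phi$ unchanged on the closure of $Z$. So $Z$ remains an odd cell, and the invariant is preserved.

Second, let $D$ be the smallest set that contains all agents with role $j$ and every agent having an input in $D$. Order $D$ so that each member either has role $j$ or has an earlier member as an input. For each nonsilent $a\in D$ in this order, travel to a point where $a$ has at least two admissible strategies, and hold one *signaling period*. In that period a player whose agent is $a$ plays the first or the second of these strategies, according to the bit. Everyone else plays her first admissible strategy.

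By induction along the order, every player whose agent is in $D$ knows the bit by her agent's turn. Player $j$ knows it from the start. Any other such player's agent has an earlier member of $D$ as an input. That member is not silent, by the first step, and by (I1) it is the agent of a player whom she watches.

Third, double $D$. Append $b$ to the label of each copy $(a,b)$ with role $j$, and let the other copies keep their labels. Replace $Z$ by the cell $Z'$ of Lemma 3.7, and the current point $(u,v)$ by $(u,v,v)$. Each player whose agent was in $D$ adopts the copy indexed by the true bit. The cell is odd by Lemma 3.7. Inputs that are agents still satisfy (I1) by the definition of doubling. Constant inputs do so because both projections of $Z'$ lie in $Z$. Statement (I2) is clear.

*Completing a level.* At level $m$, process the $\ell_{m+1}$ bits of the next word of every player's code. The labels now determine new functions $w_a$. By Lemmas 3.4(i) and 3.6, the resulting system has an odd $\varepsilon_{m+1}$-cell inside $Z$. Travel to a point of it, and prolong the last rest if necessary until the date is at least $Q_{m+1}^{n+1}$. Then adopt the new functions and the new cell, and begin level $m+1$.

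*Accuracy.* Let $m\ge1$. At the start of a rest at $z$ in level $m$, the joint frequency is within $C\varepsilon_{m-1}$ of $\otimes x(z)$. This follows from the bound at the end of the preceding rest, since at most one signaling period and one step of a journey have intervened. Complete blocks preserve such a bound, and an incomplete block has weight at most $Q^n/t\le\varepsilon_m$. Thus, throughout level $m$,

$$\|\hat\mu_t-\otimes x(z)\|\le C\varepsilon_{m-1}$$

at the current point $z$.

By (3.1), all plays are best responses to points within $C\varepsilon_{m-1}$ of $\hat p_t$. Applied to the support of $x(z)$, (3.1) also gives $g(x(z))\le C\varepsilon_m$. So both $g(\hat p_t)$ and $\|\hat\mu_t-\otimes\hat p_t\|$ are at most $C\varepsilon_{m-1}$.

*Duration.* By the end of level $m$ there have been at most $C2^m$ doublings. Both the dimension $d$ and the number of journeys are therefore at most $2^{C2^m}$. A journey has at most $Q_m^d+2$ rests, and a rest multiplies the date by at most $2^{C2^m}$. Hence throughout level $m\geq 1$,

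$$\log\log(t+2)\le2^{C2^m}=(8/\varepsilon_{m-1})^{2C}.$$

This gives the stated $\gamma_t$, after its constant is enlarged to cover the opening and level 0.

It remains to define behavior off the path of play. If a player's instruction is undefined, or is not a best response to any point within $\gamma_t$ of $\hat p_t$, she plays her first best response to $\hat p_t$. This test involves only the players whom she watches, and it never overrides the plan on the path. ∎

**3.9. Proof of Theorem 3.2(b).** The first periods reveal the sets $A^i$ to everyone. Use a system with one agent per player, each having all the others as inputs, and start with $w_a=0$. The system, the cell, and the point may now depend on the game, but all players know them.

At level $m$, for each nonsilent agent in turn, travel to a point of the odd $\varepsilon_m$-cell $Z$ where that agent has two admissible strategies. There its player signals the word $c_{m+1}$. Update the functions $w_a$ of these agents only, and travel to the odd $\varepsilon_{m+1}$-cell supplied by Lemma 3.6.

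Property (3.1) continues to hold. An agent that first becomes silent at level $m$ remains silent, since its function is retained while the cells and the $\varepsilon$'s shrink. Its strategy leads all others in $w_a$ by more than $2\varepsilon_m$ throughout $Z$, and $\|w_a-w^i\|\le\varepsilon_m/4$. That strategy is thus an exact best response to $x(z)$ on $Z$ and on all later cells. The functions of the other agents are up to date.

We now describe a faster way to travel. The sets $\{\|\Phi\|<\varepsilon\}$ belong to finitely many semialgebraic families, with $\varepsilon$ and the payoffs as parameters. By Hardt's theorem, such a family is semialgebraically trivial over each piece of a finite partition of its parameter space, and each model fiber can be triangulated (Bochnak *et al.*, 1998, Sections 9.2–9.3). Two points of a component of a model fiber are joined by a piecewise linear path with boundedly many segments.

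Consequently, any two points of $Z$ are joined in $Z$ by a semialgebraic path of bounded complexity. Along it, each coordinate of $\mu(z)=\otimes x(z)$ has at most $C$ monotone pieces. The total variations of the functions $\log(\mu(z)(s)+\varepsilon_m)$, $s\in S$, therefore sum to at most $C2^m$.

Traverse the path so that this accumulated variation grows at the same rate as $\log t$. If $z_t$ is the current point and $\phi_t=\varepsilon_m$, then

$$H_t(s)=t\,[\mu(z_t)(s)+\phi_t]$$

is nondecreasing in $t$ for every $s$. A journey multiplies the date by at most $2^{C2^m}$. After the last journey of the level ends, at date $t_0$ say, put $\phi_t=\max(\varepsilon_{m+1},\varepsilon_mt_0/t)$. This also keeps $H_t$ nondecreasing.

There are at most $n+1$ journeys and $C2^m$ signaling periods at level $m$. For a sufficiently large integer $K$, the whole level, including the reduction of $\phi_t$, thus fits between $T_m=2^{K2^m}$ and $T_{m+1}=T_m^2$. Any spare time is spent at the last point. Between the opening and $T_0$, player $i$ plays the first element of $A^i$.

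Let $N_t(s)$ count the occurrences of the profile $s$. In each nonsignaling period $t+1>T_0$, play the first $s$ in the support of $\mu(z_t)$ with $N_t(s)\le t\mu(z_t)(s)$. One exists because the counts sum to $t$. Since $\phi_{T_0}=4$, induction gives

$$N_t(s)\le H_t(s)+1+L_t,$$

where $L_t\le C2^m$ is the number of signaling periods so far. For large $K$ it follows that $\hat\mu_t(s)\le\mu(z_t)(s)+2\varepsilon_m$ throughout level $m$. Both vectors sum to one, so

$$\|\hat\mu_t-\mu(z_t)\|\le2|S|\varepsilon_m\le16|S|\,t^{-1/(2K)}.$$

The conclusions, and the definition of behavior off the path, now follow as in 3.8. ∎

**3.10. Remarks.** If the game has finitely many equilibria, then $\hat p_t$ converges to one of them, because its steps tend to zero. The joint frequency converges to the corresponding product, so the persistent miscoordination discussed by Jordan (1993, Section 3) does not occur.

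Several tools are borrowed. The coordinates in 3.5 and the use of components of nonzero degree go back to Kohlberg and Mertens (1986) and Gül *et al.* (1993). Following approximate fixed points through increasing precision is the idea of Eaves (1972). Signaling by actions is standard in uncoupled learning (Hart and Mansour, 2010), and Lemma 3.7 uses the familiar pairing argument for involutions. That lemma allows a single plan to provide for every player whom one might be influencing without knowing it.

## 4. NONCONVERGENCE OF EMPIRICAL LEARNING

**4.1. Definitions.** A process is *$\gamma$-myopic* if, after every history $h_t$ with $t\ge1$, every strategy used with positive probability earns within $\gamma_t$ of the best payoff against $\hat p_t$. A $\gamma$-empirical process is $K\gamma$-myopic for a constant $K$ that depends only on the format.

Both theorems below attach three players, 5, 6, and 7, to a four-player game. Let $q^i$ be their probabilities of strategy 1, with indices read cyclically, and let $(\theta_5,\theta_6,\theta_7)=(1,0,-1)$. Player $i$ has the advantage

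$$\kappa(1-2q^{i+1})-\theta_{i+1}\rho, \tag{4.1}$$

where $0<\kappa<1$ and $\rho\in[0,1]$ is a multilinear function of the strategies of players 1–4. When $\rho=0$ this is Jordan's three-player matching-pennies game, up to relabeling and normalization. Its only equilibrium is $q=(\frac12,\frac12,\frac12)$. Write $q_t$ and $\rho_t$ for the values at $\hat p_t$, and fix $\delta=10^{-4}$.

**4.2. LEMMA.** *Consider a path of play, a date $t_1\ge1$, and a number $N$ with $\kappa t_1\le\delta N$. Suppose that for all $t\ge t_1$:*

(i) *$|t\rho_t-N|\le\delta N$;*

(ii) *each of players 5–7 chooses in period $t+1$ the strategy favored by (4.1) at $\hat p_t$, whenever (4.1) exceeds $\delta\kappa$ in absolute value.*

*Then $\limsup_t\max_i|q^i_t-\frac12|\ge\frac1{10}$.*

The proof is in the Appendix. The idea is that an input decaying like $N/t$ acts as a large stock of fictitious observations, which starts the three players on their cycle.

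**4.3. THEOREM.** *Let there be seven players with two strategies each, and let $\gamma$ be a tolerance with $\sum_t\gamma_t/t<\infty$. For every unaware $\gamma$-myopic or $\gamma$-empirical process, there is a game with a unique Nash equilibrium in which, with positive probability, play does not approach equilibrium.*

*Proof.* It suffices to treat myopic processes. Let $M=3+2/\delta^2$. Since $\sum_k\gamma_{2^k}<\infty$, there is a $T$ with

$$M\sum_{k\ge0}\gamma_{2^kT}<\tfrac12.$$

Give players 1–3 the advantages (2.1), with $\alpha,\beta$ from Lemma 2.3. If $r_t$ fails with positive probability to tend to zero, give the other players strictly dominant strategies, and we are done.

Otherwise, with probability at least $\frac13$, the sequence $R(t)=\sup_{s\ge t}r_s$ decreases from $R(T)\ge\frac12$ to zero. On this event there is a $\tau=2^kT$ with

$$R(\tau)-R(2\tau)>M\gamma_\tau,$$

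and there is a rational $b$ with

$$R(2\tau)+\gamma_\tau<b<R(2\tau)+2\gamma_\tau.$$

Fix one of the countably many pairs $(\tau,b)$ for which these inequalities hold with positive probability. Note that $0<b<1$. Give player 4 the advantage $r-b$, where $r$ is the probability of player 3's nonequilibrium strategy. Let $\rho$ be player 4's probability of playing 1. These choices do not change the law of $(r_t)$.

On the event just selected, $r_t-b<-\gamma_t$ for $t\ge2\tau$. So player 4 never plays 1 after period $2\tau$. Moreover, $r_s=R(\tau)$ for some $s\in[\tau,2\tau)$. For integers $0\le j\le(M-3)\gamma_\tau\tau$,

$$r_{s+j}\ge r_s-j/\tau>b+\gamma_\tau,$$

so she plays 1 in period $s+j+1$. Her total number $N$ of plays of 1 therefore satisfies

$$(M-3)\gamma_\tau\tau\le N\le2\tau.$$

Fix a value of $N$ that has positive probability within this event. Put $t_1=2\tau$ and $\kappa=\delta N/t_1$, and give players 5–7 the advantages (4.1). The law of the plays of players 1–4 is again unchanged. The game has a unique equilibrium, in which $r=\rho=0$ and $q=(\frac12,\frac12,\frac12)$.

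With positive probability, $t\rho_t=N$ for all $t\ge t_1$. Also

$$\delta\kappa=\delta^2N/(2\tau)\ge\gamma_\tau,$$

so myopia gives condition (ii) of Lemma 4.2. The lemma completes the proof. ∎

**4.4. THEOREM.** *Let there be seven players, one with four strategies and six with two. Let $e^1,\dots,e^7$ be any functions from histories to $X$, the same for all games, such that $\|e^i(h_t)-\hat p_t\|\le\gamma_t$ for some tolerance $\gamma$ and all histories with $t\ge1$. Then there is a nonempty open set of games in which no path of best responses to these expectations, started in the first period, approaches equilibrium.*

*Proof.* Put $\kappa=\delta^2/4$, and choose $T\ge10$ with $K\gamma_T\le\delta\kappa/2$. At dates $t<T$, player 1's expectation of $p^2$ can take only finitely many values. Choose $\alpha\in(0,1)$ and $\lambda>0$ so that all these values are farther than $\lambda$ from $\alpha$.

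Player 1 has strategies $L,R,U,D$. In the game $\pi_U$ they pay

$$p^2-\alpha,\qquad\alpha-p^2,\qquad\lambda,\qquad-1,$$

respectively. In the game $\pi_D$ the last two payoffs are exchanged. Write $x=p^3$ and $y=p^4$. In both games, players 2, 3, and 4 have the advantages

$$p^1_R-p^1_L,\qquad y-\tfrac12+p^1_U-p^1_D,\qquad x-\tfrac12,$$

and players 5–7 have the advantages (4.1) with $\rho=x(1-y)+y(1-x)$.

Consider an equilibrium of $\pi_U$. Strategy $D$ is strictly dominated. If $p^1_L>0$, then $p^2\ge\alpha+\lambda$ and $p^1_R=0$, which forces $p^2=0$, a contradiction. Likewise $p^1_R>0$ is impossible. Hence $p^1_U=1$, $x=y=1$, and $q=(\frac12,\frac12,\frac12)$.

By upper hemicontinuity, there is an $\eta\in(0,\delta\kappa/4)$ such that all equilibria of games within $\eta$ of $\pi_U$ have $x,y>0.9$ and $|q^i-\frac12|<0.01$. Choose $\eta$ so that the symmetric statement, with $x,y<0.1$, holds near $\pi_D$.

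Add constants smaller than $\eta/2$ in absolute value to the advantages of players 2–7, the same in both games, so that no advantage vanishes at any expectation held before date $T$. In both perturbed games the first $T$ plays are strict best responses. They are the same plays, because player 1 uses only $L$ and $R$. These plays also occur throughout a small neighborhood of either perturbed game.

At date $T$, either $\min(x,y)\le\frac12$ or $\min(1-x,1-y)\le\frac12$. The cases are symmetric, so assume the first. Take any game in the neighborhood of the perturbed $\pi_U$ that is also within $\eta$ of $\pi_U$. Strategy $D$ is never played. From date $T$ on, players 2–7 follow the signs of their advantages in $\pi_U$ whenever these exceed $\delta\kappa$ in absolute value, since $K\gamma_T+2\eta\le\delta\kappa$.

Suppose that play approaches equilibrium. Then there is a first date $t_0>T$ with $\min(x,y)\ge0.6$, and at that date $\min(x,y)\le0.7$. Thereafter players 3 and 4 have advantages of at least $0.1$ and always play 1. So $N=t(2-x_t-y_t)$ is constant for $t\ge t_0$, and $N\ge0.3t_0$. Furthermore,

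$$|t\rho_t-N|=2t(1-x_t)(1-y_t)\le Nt_0/t.$$

Put $t_1=t_0/\delta$. Then $\kappa t_1=\delta t_0/4\le\delta N$, and Lemma 4.2 applies. Its conclusion contradicts the approach to equilibrium. ∎

**4.5. Remarks.** Theorem 4.4 retains the uniform closeness of Jordan's Assumption 4.6. It allows expectations to depend on the whole history, and it needs no late start. The cycle it exploits is known to be stable (Jordan, 1993; Gaunersdorfer and Hofbauer, 1995; Biggar and Papadimitriou, 2026). What is added here is that the process can be forced to enter it.

The obstacle is a strategy that is optimal only on a very thin set of expectations. A forecaster who does not know the payoffs discovers it too late. A player who knows her own payoffs can allow for it from the start, which is the purpose of the scores in 3.3.

## 5. CONCLUSION

Jordan's two lessons can now be stated with their qualifications. Uniformly empirical expectations that depend only on the history cannot lead to equilibrium in all games. It is enough, however, to tailor them to the player's own payoffs. Given that much tailoring, awareness in our sense can be dispensed with. The price is that the best uniform rate falls from a power of $1/t$ to a power of $1/\log\log t$. Even if no uniform rate is required, unaware expectations cannot approach the frequencies at a rate with $\sum\gamma_t/t<\infty$.

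These results have limits. The processes of Section 3 are coordinated conventions that must be followed from the first period, and they are not proposed as descriptions of behavior. The games used in Theorems 2.4 and 4.3 have sparse interactions, as they must for unawareness to be a restriction. We have not determined the best exponents or the least number of players needed for each negative result. Nor have we determined whether unaware players can converge, without a uniform rate, at tolerances between those excluded by Theorem 4.3 and those attained by Theorem 3.2(a).

## APPENDIX

*Proof of Lemma 4.2.* Rename the three players 1, 2, 3. Put $B=N/\kappa$ and

$$z^i_t=t(2q^i_t-1)+\theta_iB.$$

Then $z^i$ rises by one when $i$ plays 1 and falls by one otherwise. By (i), $t/\kappa$ times player $i$'s advantage is within $\delta B$ of $-z_t^{i+1}$. So (ii) gives the following rule for $t\ge t_1$:

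(R) If $|z^{i+1}_t|>\delta(t+B)$, then $z^i$ moves in the direction opposite to the sign of $z^{i+1}_t$.

This rule is preserved by cyclic permutations of the coordinates and by a change of all signs. Call a date $t\geq t_1$ a *turn* if, after these operations, $z_t=(f,v,-o)$ with

$$f\ge B/2,\qquad f/3\le o\le3f/2,\qquad|v|\le2\delta f,\qquad t\le2(f+o).$$

Since $\|z_{t_1}-(B,0,-B)\|\le t_1\le\delta B$, the date $t_1$ is a turn. We show that every turn $t$ is followed by another.

Let $E=f/1000$. Since $B\ge1/\delta$, we have $E\ge5$. Also $|v|\le E/5$ and $t\le5f$. Up to date $t+2f$, the threshold in (R) is at most $9\delta f<E$.

Follow the path from $t$ until $z^1\le1$, for as long as $z^3<-E$ and the date is at most $t+2f$. The coordinate $z^2$ rises in every period, and it exceeds $E$ within $2E$ periods. During those periods $z^1$ stays within $2E$ of $f$, and afterward it falls in every period. So $z^1\le E$ at the start of at most $E$ of the periods considered, and in all the others $z^3$ falls.

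It follows that $z^3\le-o+E<-E$ throughout, and that $z^1$ reaches $(0,1]$ after $d$ periods, where

$$f-1\le d\le f+4E<2f.$$

Thus neither proviso binds. At $t'=t+d$ we have $z_{t'}=(v',o',-f')$, where

$$|v'|\le1,\qquad|o'-f|\le5E,\qquad|f'-(f+o)|\le5E.$$

A cyclic permutation and a change of sign turn this vector into $(f',-v',-o')$. The displayed bounds give $f'\ge f$, $\frac13\le o'/f'\le\frac32$, and $|v'|\le2\delta f'$. They also give

$$t'\le2(f+o)+f+4E\le2(f'+o').$$

So $t'$ is a turn.

There are therefore infinitely many turns, and at each one $\|z_t\|\ge t/5$. Since $|z^i_t/t-(2q^i_t-1)|\le B/t\to0$, the lemma follows. ∎
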